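\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\hat\ell}
\newcommand{\hv}{\hat v}
\newcommand{\he}{\hat e}
\newcommand{\one}{\mathbf 1}
\begin{document}

\title{Distributed Spectral Gradient Methods without Step-Size Safeguards: Linear Convergence over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The spectral (Barzilai--Borwein) gradient method converges $R$-linearly on every strongly convex quadratic, with no safeguards and no line search. The theory of its distributed versions requires the steps to be restricted, and Malaspina, Jakoveti\'c and Kreji\'c identified this as the price of working over a time-varying network. We show that the price can be avoided. We give an exact method in which every node takes its own unmodified spectral step at every iteration, using one gradient and one communication round. It converges $R$-linearly for all strongly convex quadratic local costs over time-varying directed networks, weight-balanced or not, and it requires no constant of the costs or of the network. With a local nonmonotone line search the result extends to general smooth strongly convex costs. We also study the unified class of gradient tracking methods without safeguards. Its distributed spectral gradient method can diverge even for the consensus problem on six nodes. A suitable unification parameter and sufficiently lazy weights restore convergence for all strongly convex quadratics.
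\end{abstract}

\section{Introduction}
Suppose that $n$ agents, linked by a network that changes in time, have to solve
\begin{equation}\label{problem}
\min_{y\in\R^p} f(y),\qquad f(y)=\sum_{i=1}^n f_i(y),
\end{equation}
and that agent $i$ can evaluate only $f_i$. For smooth strongly convex costs, exact linear convergence is achieved by EXTRA \cite{extra}, by gradient tracking \cite{diging,harnessing} and by their unification \cite{dusan}. Time-varying directed networks are covered in \cite{diging}. In \cite{nids} each node may choose a constant step below $2/L_i$, where $L_i$ is the Lipschitz constant of $\nabla f_i$, if the network is static and undirected. In \cite{pang} a dual ascent method for costs with a known quadratic regularizer is shown to converge linearly over unreliable directed networks. Recent parameter-free methods \cite{cks1,cks2} select the steps by backtracking or by adaptive rules designed for stability. In \cite{mjk} the class of \cite{dusan} is proved to converge over time-varying weight-balanced networks with steps that vary across nodes and iterations, provided that all steps lie in a suitably short interval $[d_{min},d_{max}]$ close to zero.

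The main example of such steps in \cite{mjk} is derived from the spectral step of Barzilai and Borwein \cite{bb}, whose centralized theory has two parts. On strongly convex quadratics the method converges with no safeguards \cite{raydan1}, and does so $R$-linearly \cite{dailiao}, although its steps can exceed the stability limit $2/L$ by a factor proportional to the condition number. On general strongly convex functions it can cycle \cite{stab}, and convergence is obtained with a nonmonotone line search and arbitrarily wide safeguards \cite{raydan2}.

The distributed theory is much weaker. The distributed spectral gradient method (DSG) of \cite{dsg} is analyzed in \cite{dsg,mjk} under network-dependent safeguards. The exception is the consensus problem with all-to-all communication. The theorem of \cite{gao} concerns a static undirected network, uses a number of consensus rounds per step that depends on global constants, and assumes that the average of the spectral steps is below $2/L$ at every iteration. Inner consensus loops are also used in \cite{adbb}; see \cite{emiola} for another variant. Section 4 of \cite{mjk} concludes that distribution has two costs: the safeguard-free case shrinks from all quadratics to the consensus problem, and the safeguards in the general case depend on the network.

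We prove that neither cost is intrinsic. Our contributions are the following.
\begin{itemize}
\item We extend the theorem of Raydan and Dai--Liao to networks (Theorem \ref{main}). Every node takes a full, uncoordinated spectral step at every iteration, and the method converges $R$-linearly for all strongly convex quadratic local costs. The network may be directed, time-varying and weight-imbalanced. There are no inner loops and no constants to know. To our knowledge this is the first such result, even for static undirected networks.
\item The same theorem covers non-quadratic costs, if the nodes holding them use a local nonmonotone line search. Again no safeguards are needed.
\item For quadratic costs and weight-balanced networks we give an explicit dimension-free convergence factor, when a lower bound on the curvature is known (Theorem \ref{rate}).
\item We show that the class of \cite{mjk} does not have this property. DSG can diverge on the consensus problem, whatever network-independent upper safeguard is used and however lazy the weights are (Theorem \ref{div}). On the other hand, with a suitable positive unification parameter and sufficiently lazy weights, the class converges with unsafeguarded spectral steps (Theorem \ref{lazy}). This gives theoretical support to the observation, made by simulation in \cite{mjk}, that unification makes spectral steps more robust.
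\end{itemize}

The classical proofs \cite{raydan1,dailiao} argue by induction over the eigenvectors of the Hessian, and no common eigenbasis is available here. We use instead a one-step dissipation inequality for the spectral step, valid under arbitrary perturbations of the gradient (Lemma \ref{bb}). Several ingredients come from earlier work. Lyapunov functions that add the last step to the error appear in \cite{mm,adabb} for modified step rules, and Lyapunov functions for the unperturbed spectral dynamics are studied in \cite{yy}. Our communication step is push-sum \cite{kempe}, and its interpretation as dual ascent, with the weights playing the role of curvature, is due to Pang \cite{pang}. The local test that we use is in the spirit of the passivity observer of \cite{hr}.

Section 2 introduces the assumptions and the method, and Section 3 contains its analysis. Section 4 studies the class of \cite{mjk} without safeguards. Section 5 lists the questions that remain open.

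\section{The Model and the Proposed Method}
Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. An $n\times n$ matrix acts blockwise on stacked vectors of $\R^{np}$, and $J=I-\frac1n\one\one^T$.

\medskip\noindent{\bf Assumption A1.} Each $f_i$ is of class $C^2$, and $\mu_iI\preceq\nabla^2f_i(y)\preceq L_iI$ for all $y$, where $0<\mu_i\le L_i$.

\medskip
We put $\mu=\min_i\mu_i$, $L=\max_iL_i$ and $\kappa=L/\mu$. The solution of \eqref{problem} is $y^*$ and $f^*=f(y^*)$. Unlike \cite{mjk}, we need every $\mu_i$ to be positive, since otherwise an unsafeguarded spectral step can be infinite.

Communication at iteration $k$ is described by a nonnegative matrix $W^k=[w^k_{ij}]$, where $w_{ij}^k>0$ only if $i=j$ or node $j$ can send to node $i$ at that time.

\medskip\noindent{\bf Assumption A2.} Each $W^k$ is column stochastic and has no zero row. There are an integer $m\geq1$ and $\omega>0$ such that, for every $k$, all entries of $W^{k+m-1}\cdots W^k$ are at least $\omega$.

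\medskip
Some results use the weight-balanced model of \cite{diging,mjk}.

\medskip\noindent{\bf Assumption A3.} Each $W^k$ is doubly stochastic, and for some $m\geq1$ we have $\nu:=\sup_k\|W^{k+m-1}\cdots W^k-\frac1n\one\one^T\|<1$.

\begin{rmk}
A3 implies A2 with a larger $m$, since a product of $jm$ matrices is within $\nu^j$ of $\frac1n\one\one^T$. A2 also holds if the union of any $m'$ consecutive digraphs is strongly connected and every node splits its message equally among itself and its out-neighbors. One can then take $m=nm'$ and $\omega=n^{-m}$.
\end{rmk}

Let $x_i^k$ be the iterate of node $i$, $s_i^k=x_i^{k+1}-x_i^k$ and $y_i^k=\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)$. We call $d_i^k$ a \emph{spectral step} if
\begin{equation}\label{step}
\frac{\ip{s_i^{k-1}}{y_i^{k-1}}}{\|y_i^{k-1}\|^2}\le d_i^k\le\frac{\|s_i^{k-1}\|^2}{\ip{s_i^{k-1}}{y_i^{k-1}}},
\end{equation}
with $d_i^k=d_i^{k-1}$ if $s_i^{k-1}=0$. The endpoints are the two steps of \cite{bb}, and each node may choose freely within \eqref{step} at each iteration. We start from arbitrary points $x_i^{-1}\ne x_i^0$ and set $x_i^{-j}=x_i^{-1}$ for $j>1$. By A1,
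\begin{equation}\label{range}
1/L_i\le d_i^k\le1/\mu_i .
\end{equation}

Besides $x_i^k$, node $i$ stores a multiplier $u_i^k\in\R^p$, a coupling coefficient $b_i^k>0$, a push-sum pair $v_i^k\in\R^p$, $\pi_i^k>0$, and a scalar $A_i^k$. They are initialized by
\[
b_i^0=\pi_i^0>0\ \text{ arbitrary},\qquad v_i^0=x_i^0,\qquad u_i^0=b_i^0x_i^0,\qquad A_i^0=-\infty .
\]
A scale-invariant choice is $b_i^0=1/(5d_i^0)$. The local Lagrangian is
\[
\ell_i^k(y)=f_i(y)-\frac{b_i^k}{2}\|y\|^2+\ip{u_i^k}{y}.
\]
Fix any integer $M\ge1$ and any $\vartheta\in(0,1)$. Iteration $k$ at node $i$ has four parts. The first three are local, and in them we omit the index $i$.

\medskip\noindent\emph{1. Coupling.} Choose a spectral step $d^k$ and set
\begin{equation}\label{couple}
\beta^k=d^k(b^k)^2,\qquad \hv^k=\frac{\pi^kv^k+\beta^kx^k}{\pi^k+\beta^k},\qquad r^k=x^k-\hv^k,\qquad \varphi^k=\beta^kr^k .
\end{equation}
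Note that $\varphi^k=\pi^k(\hv^k-v^k)$. Let $\hl^k(y)=\ell^k(y)+\ip{\varphi^k}{y}$.

\medskip\noindent\emph{2. Spectral step.} Set
\begin{equation}\label{it}
x^{k+1}=x^k-t^kd^k\nabla\hl^k(x^k),
\end{equation}
where the node always uses the same one of the following two options.
\begin{itemize}
\item[(Q)] The cost $f_i$ is quadratic and $t^k=1$.
\item[(G)] The cost is general and $t^k$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ that satisfies the nonmonotone condition of \cite{gll},
\begin{equation}\label{gll}
\hl^k(x^{k+1})\le\max_{0\le j\le M}\hl^k(x^{k-j})-\vartheta t^kd^k\|\nabla\hl^k(x^k)\|^2 .
\end{equation}
\end{itemize}

\noindent\emph{3. Test.} Compute
\begin{align}
R^{k+1}&=\frac1{b^k}\|\nabla\hl^k(x^{k+1})\|^2+b^k\sum_{j=0}^{M-1}\|s^{k-j}\|^2,\nonumber\\
\hat A^k&=\max\Big\{A^k+\ip{\hv^k}{\varphi^k}+\frac{\beta^k}4\big(\|r^k\|^2+\|s^{k-1}\|^2\big),\ \ \hl^k(x^{k+1})-R^{k+1}\Big\}.\label{Ahat}
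\end{align}
The test is \emph{passed} if $\hat A^k\le\min\{\hl^k(0),\hl^k(x^{k+1})\}$, and then $A^{k+1}=\hat A^k$ and $h^k=0$. Otherwise it \emph{fails}, and $A^{k+1}=-\infty$ and $h^k=\frac12\min\{b^k,\pi^k\}$. In both cases
\[
b^{k+1}=b^k-h^k,\qquad u^{k+1}=u^k+\varphi^k-h^k\hv^k .
\]

\noindent\emph{4. Communication.}
\[
\pi_i^{k+1}=\sum_{j}w_{ij}^k(\pi_j^k-h_j^k),\qquad
v_i^{k+1}=\frac1{\pi_i^{k+1}}\sum_jw_{ij}^k(\pi_j^k-h_j^k)\hv_j^k .
\]

An iteration requires one new gradient and the transmission of one vector and one scalar. Under (Q) it also requires one function value. All $b_i^k$ and $\pi_i^k$ stay positive. Since $\nabla^2\hl_i^k\preceq L_iI$, condition \eqref{gll} holds as soon as $t^kd^k\le2(1-\vartheta)/L_i$, even if $\hl_i^k$ is not convex. Hence the method is well defined, and under both options
\begin{equation}\label{td}
(1-\vartheta)/L_i\le t_i^kd_i^k\le1/\mu_i .
\end{equation}

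The idea is that node $i$ hands an amount $b_i$ of its curvature to the network and runs the spectral method on what remains. The iterate $x_i$ is never averaged, so every step is parallel to a gradient of the local Lagrangian, as in the centralized method. The exchange $\varphi_i$ with the network is proportional to the current spectral step. We will see that $A_i$ is a lower bound on $\min\ell_i$ whenever $b_i$ is small enough. A failed test thus certifies that $b_i$ is too large. The test changes only the coupling: it never shortens or rejects a step. Under (Q) it never fails if $b_i^0\le\mu_i/5$, so it can be omitted by a node that knows a lower bound on its own $\mu_i$.

\section{Convergence Analysis}
We begin with three identities. Column stochasticity and induction give
\begin{equation}\label{inv}
\sum_i\pi_i^k=\sum_ib_i^k,\qquad\sum_i\pi_i^kv_i^k=\sum_iu_i^k .
\end{equation}
Consequently, for every $y\in\R^p$,
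\begin{equation}\label{lag}
\sum_i\ell_i^k(y)-\frac12\sum_i\pi_i^k\|v_i^k\|^2=f(y)-\frac12\sum_i\pi_i^k\|y-v_i^k\|^2 .
\end{equation}
If all nodes pass the test at iteration $k$, then
\begin{equation}\label{energy}
\frac12\sum_i\pi_i^{k+1}\|v_i^{k+1}\|^2-\frac12\sum_i\pi_i^k\|v_i^k\|^2=\sum_i\ip{\hv_i^k}{\varphi_i^k}-N^k,
\end{equation}
where
\[
N^k=\frac12\sum_i\pi_i^k\|\hv_i^k-v_i^k\|^2+\frac12\sum_{i,j}w_{ij}^k\pi_j^k\|\hv_j^k-v_i^{k+1}\|^2 .
\]
Indeed, $\frac\pi2(\|\hv\|^2-\|v\|^2)=\ip{\hv}{\varphi}-\frac\pi2\|\hv-v\|^2$ at each node. Moreover $v_i^{k+1}$ is the mean of the $\hv_j^k$ with weights $w_{ij}^k\pi_j^k$, so the double sum equals $\sum_j\pi_j^k\|\hv_j^k\|^2-\sum_i\pi_i^{k+1}\|v_i^{k+1}\|^2$.

The next lemma is the property of the spectral step on which the paper rests. In it, $e$ is the current error, $s$ is the previous step and $\varphi$ is a perturbation of the gradient.

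\begin{lemma}\label{bb}
Let $G\succeq\gamma I$ be symmetric, $\gamma>0$ and $0<d\le1/\gamma$. Define
\[
\|y\|_*^2=y^TG^{-1}y,\qquad V(e,s)=\|e\|_*^2+\tfrac12\|s\|_*^2 .
\]
Assume that $G(e-s)$ is a scalar multiple of $s$ and that $d\,s^TGs\le\|s\|^2$. Then $d\|s\|^2\le\|s\|_*^2$. Moreover, for every $\varphi$, the vectors $s^+=-d(Ge+\varphi)$ and $e^+=e+G^{-1}\varphi+s^+$ satisfy
\begin{equation}\label{bbineq}
V(e^+,s^+)\le V(e,s)-\frac d2\|e\|^2-\frac18\|s\|_*^2+\frac3{\gamma^2}\|e\|\|\varphi\|+\frac3{2\gamma^3}\|\varphi\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{key}
d^2e^TGe\le d\|e\|^2+\tfrac14\|s\|_*^2 .
\end{equation}
If $s=0$ then $e=0$, and there is nothing to prove. Otherwise let $c=d\|s\|^2/\|s\|_*^2$. By the Cauchy--Schwarz inequality, $\|s\|^4\le\|s\|_*^2\,s^TGs\le\|s\|_*^2\|s\|^2/d$. Thus $c\le1$, which is the first claim.

Split $Ge$ into a part parallel to $s$ and a part orthogonal to $s$, in the inner product of $\|\cdot\|_*$. The squared norm of the first part is $\ip es^2/\|s\|_*^2\le c\|e\|^2/d\le\|e\|^2/d$. By assumption, the second part is also the orthogonal part of $Gs$. Its squared norm is therefore
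\[
s^TGs-\frac{\|s\|^4}{\|s\|_*^2}\le\frac{c-c^2}{d^2}\|s\|_*^2\le\frac{\|s\|_*^2}{4d^2}.
\]
The two squared norms add up to $\|Ge\|_*^2=e^TGe$, which gives \eqref{key}.

Let $K=(G^{-1}-dI)^2+\frac12d^2I$. Both $d$ and the eigenvalues of $G^{-1}$ lie in $(0,1/\gamma]$, so $\|K\|\le3/(2\gamma^2)$. Since $e^+=(G^{-1}-dI)(Ge+\varphi)$,
\[
V(e^+,s^+)=e^TGKe+2e^TK\varphi+\varphi^TG^{-1}K\varphi .
\]
The last two terms are bounded by the last two terms of \eqref{bbineq}. By \eqref{key}, the first one is
\[
\|e\|_*^2-2d\|e\|^2+\tfrac32d^2e^TGe\le\|e\|_*^2-\tfrac d2\|e\|^2+\tfrac38\|s\|_*^2 .\qedhere
\]
\end{proof}

We now consider a single node. Nothing is assumed about the messages that it receives.

\begin{lemma}\label{local}
Let A1 hold. There is $b_i^*\in(0,\mu_i/5]$, depending only on $\mu_i,L_i,M,\vartheta$ and equal to $\mu_i/5$ under (Q), with the following property. To every iteration $k$ with $b_i^k\le b_i^*$ one can associate a number $Q_i^{k+1}$ such that, omitting the index $i$,
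\begin{equation}\label{Qa}
\hl^k(x^{k+1})-R^{k+1}\le Q^{k+1}\le\min\hl^k .
\end{equation}
If in addition $k\geq 1$ and the node passed the test at iteration $k-1$, then
\begin{equation}\label{Qb}
Q^{k+1}\ge Q^k+\ip{\hv^k}{\varphi^k}+\frac{\beta^k}4\big(\|r^k\|^2+\|s^{k-1}\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $b=b^k\le\mu_i/5$ and $\gamma=\mu_i-b$, so that $\gamma\ge4b$ and $\gamma\geq\mu_i/2$. The function $\hl^k$ is $\gamma$-strongly convex. Put $e^{k+1}=x^{k+1}-\arg\min\hl^k$.

In the situation of \eqref{Qb} we have $b^{k-1}=b$ and $\ell^k=\hl^{k-1}$. The minimizer of $\ell^k$ is then $\zeta=x^k-e^k=\hv^k+r^k-e^k$, and strong convexity gives
\begin{equation}\label{minshift}
\min\hl^k\ge\min\ell^k+\ip{\zeta}{\varphi^k}-\frac{\|\varphi^k\|^2}{2\gamma}.
\end{equation}
By \eqref{range}, $\beta^k/\gamma\le b^2/\gamma^2\le1/16$. Hence
\begin{equation}\label{dual}
\min\hl^k-\min\ell^k-\ip{\hv^k}{\varphi^k}\ge\beta^k\Big(\frac{31}{32}\|r^k\|^2-\|e^k\|\|r^k\|\Big).
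\end{equation}

\emph{Option (Q).} Let $G=\nabla^2f_i-bI$ and, with the notation of Lemma \ref{bb},
\begin{equation}\label{Qdef}
Q^{k+1}=\min\hl^k-2b^2V(e^{k+1},s^k).
\end{equation}
Since $\nabla\hl^k(x^{k+1})=Ge^{k+1}$,
\[
\hl^k(x^{k+1})-Q^{k+1}\le\Big(\frac1{2\gamma}+\frac{2b^2}{\gamma^3}\Big)\|Ge^{k+1}\|^2+\frac{b^2}\gamma\|s^k\|^2\le R^{k+1},
\]
which proves \eqref{Qa}.

For \eqref{Qb}, equation \eqref{it} at iteration $k-1$ reads $G(e^k-s^{k-1})=-s^{k-1}/d^{k-1}$. By \eqref{step} and $G\preceq\nabla^2f_i$ we have $d^k\ip{s^{k-1}}{Gs^{k-1}}\le\|s^{k-1}\|^2$. Therefore Lemma \ref{bb} applies to $(e,s,d,\varphi)=(e^k,s^{k-1},d^k,\varphi^k)$, and $(e^+,s^+)=(e^{k+1},s^k)$. We multiply \eqref{bbineq} by $2b^2$ and combine it with \eqref{dual}:
\begin{align}
Q^{k+1}-Q^k-\ip{\hv^k}{\varphi^k}
&\ge\beta^k\Big(\frac{245}{256}\|r^k\|^2-\frac{11}8\|e^k\|\|r^k\|+\|e^k\|^2\Big)+\frac{b^2}4\|s^{k-1}\|_*^2\nonumber\\
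&\ge\frac{\beta^k}4\big(\|r^k\|^2+\|e^k\|^2\big)+\frac{b^2}4\|s^{k-1}\|_*^2 .\label{strong}
\end{align}
The second line uses $2\|e\|\|r\|\le\|e\|^2+\|r\|^2$. By the first claim of Lemma \ref{bb}, $b^2\|s^{k-1}\|_*^2\ge\beta^k\|s^{k-1}\|^2$, and \eqref{Qb} follows.

\emph{Option (G).} We use a perturbed form of the argument of \cite{dai}. Here $C$ denotes constants that depend only on $\mu_i,L_i,M,\vartheta$. Let $\Delta^k(y)=\hl^k(y)-\min\hl^k$ and $z=\nabla\hl^k(x^k)$. By \eqref{gll} and \eqref{td},
\[
\Delta^k(x^{k+1})\le\max_{0\le j\le M}\Delta^k(x^{k-j})-c_1\|z\|^2,\qquad c_1=\vartheta(1-\vartheta)/L_i .
\]
Also $\|\nabla\hl^k(x^{k+1})\|\le(1+L_i/\mu_i)\|z\|$, so $\Delta^k(x^{k+1})\le c_2\|z\|^2$ with $c_2=(1+L_i/\mu_i)^2/\mu_i$. Define $\rho\in(0,1)$ by $\rho^{M+1}=c_2/(c_1+c_2)$. The two bounds give $\Delta^k(x^{k+1})\le\rho^{M+1}\max_j\Delta^k(x^{k-j})$, and therefore
\[
U^{k+1}:=\max_{0\le j\le M}\rho^j\Delta^k(x^{k+1-j})\le\rho\max_{0\le j\le M}\rho^j\Delta^k(x^{k-j}).
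\]
By smoothness and strong convexity,
\begin{equation}\label{U}
C^{-1}\big(\|e^{k+1}\|^2+\|s^k\|^2\big)\le U^{k+1}\le C\Big(\|\nabla\hl^k(x^{k+1})\|^2+\sum_{j=0}^{M-1}\|s^{k-j}\|^2\Big).
\end{equation}
In the situation of \eqref{Qb}, inequality \eqref{minshift} and the bound $\|y-\zeta\|^2\le2\Delta^{k-1}(y)/\gamma$ give $\sqrt{\Delta^k(y)}\le\sqrt{\Delta^{k-1}(y)}+\|\varphi^k\|/\sqrt{2\gamma}$ for all $y$. Hence
\[
U^{k+1}\le\rho\big(\sqrt{U^k}+\|\varphi^k\|/\sqrt{\mu_i}\big)^2\le\sqrt\rho\,U^k+C\|\varphi^k\|^2 .
\]
By \eqref{U} we can fix a constant $K_0$, independent of $b$, such that $K_0(1-\sqrt\rho)U^k\ge(\|e^k\|^2+\|s^{k-1}\|^2)/\mu_i$. Set $Q^{k+1}=\min\hl^k-K_0b^2U^{k+1}$. Using $\beta^k\le b^2/\mu_i$ and \eqref{dual}, we obtain
\[
Q^{k+1}-Q^k-\ip{\hv^k}{\varphi^k}\ge\beta^k\Big(\Big(\frac{31}{32}-Cb^4\Big)\|r^k\|^2-\|e^k\|\|r^k\|+\|e^k\|^2+\|s^{k-1}\|^2\Big).
\]
This implies \eqref{Qb} if $Cb^4\le1/4$. By \eqref{U}, property \eqref{Qa} holds if $1/\mu_i+Cb^2\le1/b$ and $Cb^2\le b$. All three conditions hold for $b$ below some threshold $b_i^*$.
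\end{proof}

\begin{lemma}\label{finite}
Let A1 and A2 hold. Node $i$ can fail the test at iteration $k$ only if $b_i^k>b_i^*$. All $b_i^k$ and $\pi_i^k$ are bounded above and bounded away from zero, and the total number of failures is finite.
\end{lemma}
\begin{proof}
Let $k_1$ be the first index with $b_i^{k_1}\le b_i^*$, if there is one. Either $k_1=0$ or the test failed at $k_1-1$, so $A_i^{k_1}=-\infty$. We claim that $\hat A_i^k\le Q_i^{k+1}$ for all $k\ge k_1$; by \eqref{Qa}, this inequality implies that the test at $k$ is passed. For $k=k_1$ the claim follows from \eqref{Qa}. If it holds at $k-1$, then $A_i^k\le Q_i^k$, and \eqref{Qb} and \eqref{Qa} bound the two terms of the maximum in \eqref{Ahat} by $Q_i^{k+1}$. This proves the first statement.

A failure removes at most half of $b_i^k$, so $\min\{b_i^0,b_i^*/2\}\le b_i^k\le b_i^0$. We have $\pi^{k+1}\ge\frac12W^k\pi^k$ entrywise. By A2 and \eqref{inv},
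\[
2^{-m}\omega\sum_jb_j^k\le\pi_i^{k+m}\le\sum_jb_j^0 .
\]
The finitely many earlier weights are positive. It follows that each failure lowers some $b_i$ by at least a fixed positive amount, so there are finitely many failures.
\end{proof}

A node may stop failing while $b_i$ is still above $b_i^*$, and even while $\ell_i$ is not convex. The proof of the main theorem therefore relies only on the inequalities that the test certifies.

\begin{thm}\label{main}
Let A1 and A2 hold, and let each node use any spectral steps \eqref{step} with option (Q) or (G). Then, for all starting points and all $b_i^0>0$, every sequence $\{x_i^k\}$ converges $R$-linearly to $y^*$. In particular, for quadratic costs this holds with no safeguards and no line search.
\end{thm}
\begin{proof}
By Lemma \ref{finite}, no test fails from some iteration $k_0$ on. In what follows $C$ denotes positive constants independent of $k$. For $k>k_0$ we have $b_i^k=b_i$, $\ell_i^k=\hl_i^{k-1}$ and
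\begin{equation}\label{cert}
\ell_i^k(x_i^k)-R_i^k\le A_i^k\le\min\{f_i(0),\ell_i^k(x_i^k)\}.
\end{equation}
Define
\[
\Gamma^k=\sum_iA_i^k-\frac12\sum_i\pi_i^k\|v_i^k\|^2 .
\]
By \eqref{Ahat} and \eqref{energy},
\begin{equation}\label{mono}
\Gamma^{k+1}-\Gamma^k\ge N^k+\sum_i\frac{\beta_i^k}4\big(\|r_i^k\|^2+\|s_i^{k-1}\|^2\big).
\end{equation}
By \eqref{cert}, $\Gamma^k\le f(0)$. Thus $\Gamma^k$ is nondecreasing and has a finite limit. For $k>k_0+M$ put
\[
\epsilon_k^2=\Gamma^{k+m}-\Gamma^{k-M},\qquad
E_k^2=\sum_i\big(\|x_i^k-y^*\|^2+\|v_i^k-y^*\|^2+R_i^k\big).
\]
We prove that
\begin{equation}\label{eb}
E_k\le C\epsilon_k .
\end{equation}

The numbers $\beta_i^k$ and $\pi_i^k$ are bounded away from zero. Hence \eqref{mono} shows that $\|r_i^k\|$, $\|\hv_i^k-v_i^k\|$ and $\|s_i^{k-j}\|$, $1\le j\le M$, are at most $C\epsilon_k$. In particular $\|x_i^k-v_i^k\|\le C\epsilon_k$. By \eqref{it}, $\nabla\ell_i^k(x_i^{k-1})=-s_i^{k-1}/(t_i^{k-1}d_i^{k-1})$. From \eqref{td} and the Lipschitz continuity of $\nabla\ell_i^k$ we get $\|\nabla\ell_i^k(x_i^k)\|\le C\epsilon_k$, and so $R_i^k\le C\epsilon_k^2$.

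To bound the disagreement, give each sequence of nodes $(j_0,\dots,j_m)$ the weight $\pi_{j_0}^k\prod_{t=0}^{m-1}w^{k+t}_{j_{t+1}j_t}$. By column stochasticity, the sequences with $(j_t,j_{t+1})=(j,i)$ have total weight $w_{ij}^{k+t}\pi_j^{k+t}$. The vector $v_{j_0}^k-v_{j_m}^{k+m}$ is the sum of the $2m$ vectors $v_{j_t}^{k+t}-\hv_{j_t}^{k+t}$ and $\hv_{j_t}^{k+t}-v_{j_{t+1}}^{k+t+1}$. Applying the Cauchy--Schwarz inequality and summing over the sequences, we get
\[
\sum_{i,j}[W^{k+m-1}\cdots W^k]_{ij}\,\pi_j^k\|v_j^k-v_i^{k+m}\|^2\le4m\sum_{t=k}^{k+m-1}N^t\le4m\epsilon_k^2 .
\]
By A2, all $v_j^k$, and hence all $x_j^k$, are within $C\epsilon_k$ of the point $\bar y=v_1^{k+m}$. By \eqref{inv},
\[
\sum_i\nabla f_i(x_i^k)=\sum_i\Big(\nabla\ell_i^k(x_i^k)+b_i(x_i^k-\bar y)-\pi_i^k(v_i^k-\bar y)\Big).
\]
Therefore $\|\nabla f(\bar y)\|\le C\epsilon_k$, and strong convexity gives $\|\bar y-y^*\|\le C\epsilon_k$. This proves \eqref{eb}. In particular $E_k\to0$.

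Taylor expansion at $x_i^k$, together with $\|\nabla\ell_i^k(x_i^k)\|^2\le b_iR_i^k$, gives $|\ell_i^k(x_i^k)-\ell_i^k(y^*)|\le CE_k^2$. By \eqref{cert}, $|A_i^k-\ell_i^k(x_i^k)|\le E_k^2$. Identity \eqref{lag} with $y=y^*$ now yields
\[
|\Gamma^k-f^*|\le CE_k^2 .
\]
So $\delta_k=f^*-\Gamma^k$ decreases to zero, and by \eqref{eb}
\[
\delta_{k+m}\le\delta_k\le C(\delta_{k-M}-\delta_{k+m}).
\]
Thus $\delta_{k+m}\le\frac C{1+C}\delta_{k-M}$, and $\delta_k\to0$ $R$-linearly. The theorem follows from $E_k^2\le C\delta_{k-M}$.
\end{proof}

When the coupling is small enough from the start, the convergence factor can be made explicit.

\begin{thm}\label{rate}
Let A1 and A3 hold, let all nodes use (Q), and let $b_i^0=b\le\mu/5$ for all $i$. Then no test fails, and for $k\ge1$
\[
\sum_i\|x_i^k-y^*\|^2\le\frac{LT\Phi^1}{b^2}\Big(1-\frac1T\Big)^{k-1},\qquad
T=\frac{12L^2}{b^2}+\frac{4m(m+1)L}{(1-\nu^2)\,b},
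\]
where $\Phi^k=f^*-\sum_iQ_i^k+\frac b2\|v^k\|^2$ and $Q_i^k$ is given by \eqref{Qdef}. For $b=\mu/5$ we have $T=300\kappa^2+20\kappa\, m(m+1)/(1-\nu^2)$.
\end{thm}
\begin{proof}
By Lemma \ref{finite} no test fails, so $\pi_i^k=b$ for all $i,k$. At node $i$, $V_i$ and $\|\cdot\|_*$ refer to $G=\nabla^2f_i-bI$. By \eqref{lag}, for every $y$,
\begin{equation}\label{Phi}
\Phi^k=f^*-f(y)+\sum_i\Big(\ell_i^k(y)-\min\ell_i^k+\frac b2\|y-v_i^k\|^2+2b^2V_i(e_i^k,s_i^{k-1})\Big).
\end{equation}
The minimizer of $\ell_i^k$ is $x_i^k-e_i^k$, and $4bI\preceq G\preceq LI$. Taking $y=y^*$ gives
\begin{equation}\label{Philow}
\Phi^k\ge\sum_i\Big(2b\|x_i^k-e_i^k-y^*\|^2+\frac{2b^2}L\|e_i^k\|^2\Big)\ge\frac{b^2}L\sum_i\|x_i^k-y^*\|^2 .
\end{equation}
Next take $y$ equal to the mean of the $v_i^k$. Since $x_i^k-v_i^k=(1+bd_i^k)r_i^k$ and $bd_i^k\le1/5$,
\[
\ell_i^k(y)-\min\ell_i^k\le\frac{3L}2\Big(\|y-v_i^k\|^2+\frac{36}{25}\|r_i^k\|^2+\|e_i^k\|^2\Big).
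\]
Also $2b^2\|e_i^k\|_*^2\le\frac b2\|e_i^k\|^2$. Hence \eqref{Phi} gives
\begin{equation}\label{Phiup}
\Phi^k\le2L\|Jv^k\|^2+\frac{12L^2}{b^2}S^k,\qquad
S^k:=\sum_i\Big(\frac{b^2}{4L}\big(\|r_i^k\|^2+\|e_i^k\|^2\big)+\frac{b^2}4\|s_i^{k-1}\|_*^2\Big).
\end{equation}
By \eqref{strong} and \eqref{energy}, $\Phi^k-\Phi^{k+1}\ge S^k+N^k$. Here
\[
N^k=\frac b2\big(\|\hv^k-v^k\|^2+\|P^k\hv^k\|^2\big),\qquad P^k=\big(I-(W^k)^TW^k\big)^{1/2}.
\]

It remains to bound $Jv^k$. For any sequence with $q^{t+1}=W^tq^t$, $t\ge j$, we have $\sum_{t=j}^{k+m-1}\|P^tq^t\|^2=\|q^j\|^2-\|q^{k+m}\|^2$. On $k\le t<k+m$, the sequence $\hv^t$ is the sum of such a sequence started from $v^k$ at time $k$, and of $m$ sequences started from $\hv^j-v^j$ at the times $j=k,\dots,k+m-1$. For the first one, the displayed sum is at least $(1-\nu^2)\|Jv^k\|^2$ by A3. The triangle inequality gives
\[
\sqrt{1-\nu^2}\,\|Jv^k\|\le\Big(\sum_{t=k}^{k+m-1}\|P^t\hv^t\|^2\Big)^{1/2}+\sum_{j=k}^{k+m-1}\|\hv^j-v^j\|
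\le\Big(\frac{2(m+1)}b\sum_{t=k}^{k+m-1}N^t\Big)^{1/2}.
\]
We insert this in \eqref{Phiup} and sum over the iterations. The result is that $\Sigma_k=\sum_{t\ge k}\Phi^t$ satisfies $\Sigma_k\le T\Phi^k=T(\Sigma_k-\Sigma_{k+1})$. Hence $\Phi^k\le\Sigma_k\le(1-1/T)^{k-1}T\Phi^1$, and \eqref{Philow} concludes the proof.
\end{proof}

The factor in Theorem \ref{rate} does not depend on the dimension $p$, and it depends on the network only through $m$ and $\nu$. It is weaker than the rates of accelerated methods tuned with global constants \cite{kovalev}. Its purpose is to show that long, uncoordinated spectral steps cost at most a polynomial factor in the worst case.

\section{Analytical Study of Robustness of the Unified Class}
We now ask whether a new method was needed. Let $F(x)=\sum_if_i(x_i)$, $D^k=\mathrm{diag}(d_1^kI,\dots,d_n^kI)$ and $z^k=u^k+\nabla F(x^k)$. The class of \cite{dusan,mjk} is
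\begin{equation}\label{class}
x^{k+1}=W^kx^k-D^kz^k,\qquad u^{k+1}=u^k+(W^k-I)(z^k-B^kx^k),\qquad u^0=0,
\end{equation}
where $B^k=bI$ or $B^k=bW^k$, and $b\ge0$ is now the unification parameter. DSG is the case $b=0$ with $d_i^k=1/\sigma_i^k$ and
\begin{equation}\label{dsg}
\sigma_i^k=\mathcal P_{[1/d_{max},1/d_{min}]}\bigg(\frac{\ip{s_i^{k-1}}{y_i^{k-1}}}{\|s_i^{k-1}\|^2}+\sigma_i^{k-1}\sum_jw_{ij}^k\Big(1-\frac{\ip{s_i^{k-1}}{s_j^{k-1}}}{\|s_i^{k-1}\|^2}\Big)\bigg),
\end{equation}
where $\mathcal P$ denotes projection. Lemma 4 of \cite{mjk} proves convergence without an upper safeguard for a consensus problem on complete graphs. For sparse networks, Lemma 5 there controls a single step. The next result rules out a global theorem for sparse directed networks, already for consensus in the plane.

\begin{thm}\label{div}
Let $\varepsilon\in(0,\frac12]$, $h>0$, $b\ge0$ and $c=b/h$, and assume that
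\begin{equation}\label{cond}
3c^2+2>(6+1/\varepsilon)\,c .
\end{equation}
This always holds for $b=0$. Let $0\le d_{min}\le1/h$ and $d_{min}<d_{max}\le\infty$. Consider \eqref{class}, with either choice of $B^k$, on the directed ring $(Wx)_j=(1-\varepsilon)x_j+\varepsilon x_{j+1}$, which satisfies A3 with $m=1$. Let the steps be given by \eqref{dsg}, or by \eqref{step} projected onto $[d_{min},d_{max}]$.

For all large $n$ there are costs $f_j(y)=\frac h2\|y-a_j\|^2$ on $\R^2$, a starting point and an initial step such that $\|x^k\|\to\infty$ exponentially. For DSG with $\varepsilon=\frac12$ and no safeguards, $n=6$ suffices.
\end{thm}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $\theta=2\pi/n$ and $\xi=\varepsilon(1-e^{\mathrm i\theta})$. The vector $\psi=(e^{\mathrm ij\theta})_j$ satisfies $W\psi=(1-\xi)\psi$. We look for a trajectory
\[
x^k=(1+\tau)^k\psi,\qquad z^k=-\frac{\tau+\xi}{d}\,x^k,\qquad\tau\ne0,
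\]
with a constant common step $d$.

Along it, both quotients in \eqref{step} equal $1/h$, and \eqref{dsg} becomes $\sigma^k=\mathcal P(h+\sigma^{k-1}\mathrm{Re}\,\xi)$, which has the fixed point $\mathcal P(h/(1-\mathrm{Re}\,\xi))$. So the step is indeed constant if $d$ is the projection onto $[d_{min},d_{max}]$ of $1/h$ in the first case and of $(1-\mathrm{Re}\,\xi)/h$ in the second. In both cases $\alpha=dh\le1$, and $\alpha$ stays away from zero as $n\to\infty$.

The choice $a=x^0-z^0/h$ gives $u^0=0$. The first equation of \eqref{class} holds by the definition of $z^k$. The second is equivalent to $z^{k+1}=Wz^k+(I-W)Bx^k+h(x^{k+1}-x^k)$, that is, to
\begin{equation}\label{char}
(\tau+\xi)^2+\alpha\tau+\alpha c\,\xi(1-\iota\xi)=0,
\end{equation}
where $\iota=0$ for $B=bI$ and $\iota=1$ for $B=bW$. At $\xi=0$ the root $\tau=0$ is simple. For small $\theta$ there is therefore a root
\[
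\tau=-c\xi+\big(\iota c-(1-c)^2/\alpha\big)\xi^2+O(\theta^3).
\]
Since $2\varepsilon\,\mathrm{Re}\,\xi=|\xi|^2$ and $\xi^2=-|\xi|^2+O(\theta^3)$,
\[
|1+\tau|^2=1+|\xi|^2\Big(\frac{2(1-c)^2}\alpha+c^2-2\iota c-\frac c\varepsilon\Big)+O(\theta^3).
\]
The expression in parentheses is at least $3c^2+2-(6+1/\varepsilon)c>0$, and $|\xi|\sim\varepsilon\theta$. So $|1+\tau|>1$ for large $n$.

In the last case of the statement, $\xi=(1-\mathrm i\sqrt3)/4$, $\alpha=3/4$ and $c=0$. Then \eqref{char} has the root $\tau=\frac18\big(-5+2\sqrt3\,\mathrm i+\sqrt{21-12\sqrt3\,\mathrm i}\big)$. The principal square root has real part $\big((21+\sqrt{873})/2\big)^{1/2}>5$, so $\mathrm{Re}\,\tau>0$.
\end{proof}

Thus no pair $(b,\varepsilon)$ works for all curvatures. To avoid \eqref{cond} for both $h=\mu$ and $h=L$, one needs $b>0$, and both $3b/\mu$ and $2L/b$ must be at most $6+1/\varepsilon$. This forces
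\begin{equation}\label{nec}
1/\varepsilon\ge\sqrt{6\kappa}-6 .
\end{equation}
A positive unification parameter and weights that are polynomially lazy in $\kappa$ are therefore necessary. Lemma \ref{bb} shows that conditions of this kind are also sufficient.

\begin{thm}\label{lazy}
Let A1 and A3 hold, let all $f_i$ be quadratic, and assume that $1-w_{ii}^k\le\varepsilon:=1/(140\kappa^2)$ for all $i,k$. Then \eqref{class} with $B^k=LI$ and any spectral steps \eqref{step}, without safeguards, converges $R$-linearly to $x^*=\one\otimes y^*$.
\end{thm}
\begin{proof}
As in \cite{diging,mjk}, we use a small gain argument. Let $H=\nabla^2F$, $\Lambda^t=I-W^t$, and
\[
e^t=H^{-1}z^t,\qquad g^t=x^t-z^t/L,\qquad \chi_t=\|\Lambda^tg^t\|,\qquad\eta_t=\chi_t+2\varepsilon\|e^t\| .
\]
Then $u^{t+1}-u^t=L\Lambda^tg^t$ and $\sum_iu_i^t=0$. The absolute row and column sums of $\Lambda^t$ are at most $2\varepsilon$, so $\|\Lambda^t\|\le2\varepsilon$ and $\|\Lambda^tx^t\|\le\eta_t$.

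Let $X_t^2=\|x^t-x^*\|^2+\|u^t+\nabla F(x^*)\|^2$. Fix $0\le k<K$, and for a sequence $q$ write $[q]=(\sum_{t=k+1}^K\|q^t\|^2)^{1/2}$. Constants $C$ do not depend on $k$ or $K$. By \eqref{range}, $\|e^t\|$, $\eta_t$, $\|s^t\|$ and $X_{t+1}$ are at most $CX_t$.

We first bound $e$ in terms of $\eta$. For $t\ge1$ define
\[
\he^t=s^{t-1}-(D^{t-1}H)^{-1}s^{t-1},\qquad\varphi^t=z^t-H\he^t+(D^t)^{-1}\Lambda^tx^t .
\]
Then $s^t=-D^t(H\he^t+\varphi^t)$ and $\he^{t+1}=\he^t+H^{-1}\varphi^t+s^t$. From $z^t=z^{t-1}+Hs^{t-1}+u^t-u^{t-1}$ we get
\[
z^t-H\he^t=u^t-u^{t-1}-(D^{t-1})^{-1}\Lambda^{t-1}x^{t-1}.
\]
Hence $\|e^t-\he^t\|\le2\kappa\eta_{t-1}$ and $\|\varphi^t\|\le L(2\eta_{t-1}+\eta_t)$. Lemma \ref{bb} applies at each node to $(\he_i^t,s_i^{t-1},d_i^t,\varphi_i^t)$, with $G=\nabla^2f_i$ and $\gamma=\mu$. The sum $V^t$ of the local functions $V$ thus satisfies
\[
V^{t+1}-V^t\le-\frac{\|\he^t\|^2}{2L}+\frac{3\|\he^t\|\|\varphi^t\|}{\mu^2}+\frac{3\|\varphi^t\|^2}{2\mu^3}
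\le-\frac{\|\he^t\|^2}{4L}+\frac{21L}{2\mu^4}\|\varphi^t\|^2 .
\]
Summing over $t$ gives $[\he]\le CX_k+7L\mu^{-2}[\varphi]\le CX_k+21\kappa^2[\eta]$, and so
\begin{equation}\label{gain1}
[e]\le CX_k+23\kappa^2[\eta].
\end{equation}

We now bound $\eta$ in terms of $e$. Let $\Psi(u)=f^*-\min_x\{F(x)+\ip ux\}$. Since $\sum_iu_i^t=0$, we have $0\le\Psi(u^t)\le X_t^2/(2\mu)$. The gradient of $\Psi$ is $1/\mu$-Lipschitz, and $-\nabla\Psi(u^t)=x^t-e^t=g^t-(I-H/L)e^t$. By the Cauchy--Schwarz inequality and double stochasticity,
\[
\chi_t^2\le\varepsilon\sum_{i,j}w_{ij}^t\|g_i^t-g_j^t\|^2=2\varepsilon\ip{g^t}{\Lambda^tg^t}.
\]
Using $\kappa\varepsilon\le1/2$, we obtain
\[
\frac{\Psi(u^t)-\Psi(u^{t+1})}L\ge\frac{\chi_t^2}{2\varepsilon}-\|e^t\|\chi_t-\frac\kappa2\chi_t^2\ge\frac{\chi_t^2}{8\varepsilon}-2\varepsilon\|e^t\|^2 .
\]
Therefore $[\chi]\le CX_k+4\varepsilon[e]$ and
\begin{equation}\label{gain2}
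[\eta]\le CX_k+6\varepsilon[e].
\end{equation}

Since $138\kappa^2\varepsilon<1$, inequalities \eqref{gain1} and \eqref{gain2} give $[z]\le L[e]\le CX_k$. By A3, $\|Jx^{t+m}\|\le\nu\|Jx^t\|+\mu^{-1}\sum_{j=0}^{m-1}\|z^{t+j}\|$, so also $[Jx]\le CX_k$. From $\sum_i\nabla f_i(x_i^t)=\sum_iz_i^t$ and strong convexity, $X_t\le C(\|z^t\|+\|Jx^t\|)$. Letting $K\to\infty$, we conclude that $\sum_{t\ge k}X_t^2\le CX_k^2$ for every $k$. As at the end of the proof of Theorem \ref{rate}, this implies $R$-linear convergence.
\end{proof}

\section{Conclusions}
For strongly convex costs, the convergence theory of the spectral gradient method carries over to time-varying directed networks, including weight-imbalanced ones. Quadratic costs need no safeguards and no line search, and general costs need only a local nonmonotone line search. The network-dependent safeguards of DSG cannot be removed, but they are a consequence of how that method couples the nodes. Within the unified class they can be traded for a positive unification parameter and lazy weights.

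Three questions remain. The laziness needed by the unified class lies between the orders $\kappa^{-2}$ of Theorem \ref{lazy} and $\kappa^{-1/2}$ of \eqref{nec}, and we do not know the exact exponent. We do not know whether the term $\kappa^2$ in Theorem \ref{rate} can be reduced. Finally, our results are theoretical, and we have not tested how much of the practical speed of the centralized method is retained.

\end{document}
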